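# Recommendation systems: the price of not knowing the clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recommendation model of Kumar, Raghavan, Rajagopalan and Tomkins, each of $m$ users buys $s$ of $n$ items, and the items fall into $k$ hidden clusters. We determine the best competitive ratio in this model, to within factors polylogarithmic in $k$, for every $k\ge2$, $s\ge2$ and $m/n\ge1$. The clusters have equal size, user preferences are arbitrary, and $n\to\infty$.

We also show that recommending a neighboring user's purchase is essentially the best local algorithm, with ratio $\Theta(k^{-3/4})$. For $s=2$, coming within a constant factor of the ratio available with known clusters takes $\Theta(nk\log k)$ users. In polynomial time $O(nk^2)$ users suffice, and this many are necessary under the Kesten–Stigum conjecture.

## 1 Introduction

A recommendation system has to learn which items belong together and what each user wants, and it has one collection of purchase records from which to learn both. Kumar, Raghavan, Rajagopalan and Tomkins [13] proposed a model in which to ask how much utility such records can yield. With two purchases per user and $k$ known clusters, they showed that the answer is a fraction $2/(\sqrt k+1)$ of what an omniscient recommender obtains.

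For unknown clusters they analyzed two extremes. A very simple rule, NEIGHBOR, has ratio $0.704$ on two clusters. A global algorithm approaches $2/(\sqrt k+1)$, with an analysis that needs $m>n^{400}$. They argued that recommending should be easier than clustering, and left open whether local information is enough.

We study the regime in which the number of users is proportional to the number of items, so that almost no pair of items is ever bought together. We make three contributions.

1. A formula for the optimal ratio in terms of $k$, $s$ and $m/n\ge1$, tight up to polylogarithmic factors in $k$ (Theorem 1). The algorithm attaining it takes exponential time. It assumes nothing about the preferences, which need not even determine the clusters.
2. The limit of local algorithms. It is approached by NEIGHBOR, and equals $0.704\ldots$ for two clusters. When the data are sparse enough, no algorithm at all exceeds it (Theorem 2).
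3. For $s=2$, the optimal ratio up to a constant factor, and a reduction from community detection to recommendation (Theorem 3). Assuming the Kesten–Stigum conjecture, efficient algorithms need about $k/\log k$ times as many users as unrestricted ones to reach ratio $\Omega(1/\sqrt k)$.

## 2 The model

**Items and users.** A *partition* always means a partition of the $n$ items into $k$ blocks of equal size. The blocks of the hidden partition $C$ are the *clusters*. There are $m=\lceil\alpha n\rceil$ users, and user $e$ has an arbitrary distribution $p(e)$ on the clusters. She makes $s$ independent purchases, each by drawing a cluster from $p(e)$ and then a uniform item from it. An item is bought about $d=\alpha s$ times on average.

**Utility.** An algorithm knows $k$, sees all purchases, and recommends to each user one item that she has not bought. We rescale the utility of [13] by $k$: an item of cluster $c$ is worth $y_c(e)=kp_c(e)$, which we call its *lift*. The algorithm RANDOM, which recommends a uniform item, has lift $1$. Whenever we recommend from a distribution with atoms $O(1/n)$, we ignore the $o(1)$ chance of hitting a past purchase.

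**The benchmark.** Let $\Pi$ be an algorithm's expected lift, averaged over users, and let $\mathrm{OPT}=\operatorname{avg}_e\max_c y_c(e)$. With $k,s,\alpha$ fixed, define
$$\rho(\mathrm{ALG})=\liminf_{n\to\infty}\ \inf_{C,p}\ \Pi/\mathrm{OPT},\qquad R(k,s,\alpha)=\sup_{\mathrm{ALG}}\rho(\mathrm{ALG}).$$

**Locality.** The *purchase graph* is the bipartite graph joining users to their purchases. An algorithm is *local* if its recommendation to $e$ depends only on random bits and on a ball around $e$ whose radius does not depend on $n$.

**Notation.** Logarithms are natural, and $\lesssim$, $O$, $\Omega$, $\Theta$ hide absolute constants unless they describe growth in $n$. The term $o(1)$ and the phrase "with high probability" refer to $n\to\infty$, uniformly in $C$ and $p$.

### 2.1 Related research areas

Kleinberg and Sandler extended the model to weighted clusters [11] and to mixtures [12], and gave algorithms that approach the optimum given enough data. Our question is what can be achieved with a prescribed amount of data. Bresler and Karzand [3] identify regimes of optimality in an online model, where the algorithm chooses what to observe.

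For $s=2$ our hard instances are stochastic block models. Banks, Moore, Neeman and Netrapalli [2] bounded their detection threshold, using exhaustive search for the upper bound. The order $k\log k$ in Theorem 3 agrees with their threshold. Detection results do not settle our problem, because useful recommendations exist below the detection threshold and because our algorithms must work for every population.

We borrow several techniques. The comparison of a sparse graph with a tree follows Mossel, Neeman and Sly [15]. Contraction of information on trees goes back to Evans, Kenyon, Peres and Schulman [6], and was developed for Potts models and hypertrees by Gu and Polyanskiy [7, 8]. Lemma 6(b) is a crude form of a bound in [7]. Lemma 6(a) uses a martingale inequality in the style of von Bahr and Esseen [1]. The use of Grothendieck's inequality follows Guédon and Vershynin [9]. The consistency test of Section 4.2 is in the spirit of multicalibration [10].

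### 2.2 Scope of the results

As in [13], items within a cluster are equally popular. We take the clusters to have exactly equal size, and do not treat $m<n$. All ratios are worst-case over preferences. Only Theorem 3(c) is conditional, and it rests on the following conjecture.

In the *block model* with degree $\Delta$ and bias $\vartheta$, the partition $C$ is uniform and $\lceil\Delta n/2\rceil$ edges are drawn independently. The first endpoint of an edge is uniform. The second is uniform in the same cluster with probability $\vartheta$, and uniform among all items otherwise. Let $X^C_{uv}=1$ if $C(u)=C(v)$, and $0$ otherwise.

**Kesten–Stigum conjecture.** *For fixed $k,\Delta,\vartheta$ with $\Delta\vartheta^2<1$, no polynomial-time algorithm outputs $X\in[0,1]^{n\times n}$ with $\mathbb E\sum_{u,v}X_{uv}(X^C_{uv}-1/k)=\Omega(n^2)$.*

This is the conjecture of Decelle, Krzakala, Moore and Zdeborová [4], stated for equal clusters and a fixed number of edges. See [5] for evidence and for the matrix form of recovery.

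### 2.3 Main results

Put $\lambda=s/k$. For integers $\ell\ge1$ define
$$U_\ell=\max\{k,\lambda^{-\ell}\}^{\frac1{\ell+1}},\qquad D_\ell=\max\left\{\frac{\alpha^{-1/(\ell+1)}}{\lambda},\ \frac{(k/\alpha)^{1/(2\ell+2)}}{\sqrt\lambda}\right\}.$$
Equivalently, $D_\ell$ is the solution of $H_\ell(x)=1$, where
$$H_\ell(x)=\alpha(\lambda x)^{\ell+1}\min\{1,x^{\ell+1}/k\}.$$
Let $U=\inf_\ell U_\ell$, $D=\inf_\ell D_\ell$, and
$$T=\min\big\{k^{3/4},\ \max\{U,D\}\big\}.$$

**Theorem 1** *For all $k\ge2$, $s\ge2$ and $\alpha\ge1$,*
$$\frac1{T\log^8k}\ \lesssim\ R(k,s,\alpha)\ \lesssim\ \frac{\sqrt{\log k}}{T}.$$

To interpret the formula, picture users who each favor one cluster by a factor $x$. Below $x=U$, a user's purchases say too little about her favorite. Below $x=D$, all the purchases together say too little about the clusters. Above $x=k^{3/4}$, copying a neighbor pays even if the clusters cannot be found. Here are some values of $R$, with logarithms omitted.

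| $s$ | users per item | $R$ |
|---|---|---|
| $2$ | $1\le\alpha\le\sqrt k$ | $k^{-3/4}$ |
| $2$ | $\sqrt k\le\alpha\le k$ | $\sqrt\alpha/k$ |
| $2$ | $\alpha\ge k$ | $k^{-1/2}$ |
| $\sqrt k$ | $1\le\alpha\le\sqrt k$ | $\alpha^{1/3}/\sqrt k$ |
| $\sqrt k$ | $\alpha\ge\sqrt k$ | $k^{-1/3}$ |
| $\ge k$ | $\alpha\ge1$ | $1$ |

If $\alpha s\ge k$, then $D_\ell\le U_\ell$ for every $\ell$. Thus, for $m\ge n$, an average of $k$ purchases per item makes knowledge of the clusters worth only a polylogarithmic factor.

Next let
$$\gamma_k=\min_{0\le\theta\le1}\frac{1+(k-1)\theta^4}{1+(k-1)\theta}.$$
Then $\gamma_2=0.704\ldots$, and $\gamma_k\sim4(3k)^{-3/4}$ as $k\to\infty$.

**Theorem 2** *Let $k\ge2$, $s\ge2$ and $\alpha\ge1$.*

*(a) $\rho(\mathrm{NEIGHBOR})\ge\gamma_k\,d/(d+1)$.*

*(b) Every local algorithm has $\rho\le\gamma_k$.*

*(c) There is an absolute $c>0$ such that $R\le\gamma_k$ whenever $\alpha s^2\le c\sqrt k/\log k$.*

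**Theorem 3** *Let $s=2$, $k\ge2$ and $\alpha\ge1$.*

*(a) $R=\Theta\big(1/\min\{k^{3/4},\sqrt{kz}\}\big)$, where $z$ is the least number $\ge1$ with $\alpha z\log(1+z)\ge k\log k$.*

*(b) A polynomial-time algorithm has $\rho\ge\big(1-O(k/\sqrt\alpha)\big)\cdot2/(\sqrt k+1)$.*

*(c) Assume the Kesten–Stigum conjecture. For every $c>0$ there is $c'>0$ such that no polynomial-time algorithm has $\rho\ge c/\sqrt k$ when $\alpha\le c'k^2$.*

For $s\ge k$ we have $T=1$, and an algorithm may discard purchases. In proving Theorem 1 we therefore assume $s\le k$, that is, $\lambda\le1$.

## 3 The limits of collaborative information

All our upper bounds on $R$ use one family of random instances, $\mathcal F(\theta)$. The partition $C$ is uniform. Each user has an independent uniform *favorite* $f(e)\in[k]$, and
$$y_c(e)=1-\theta+k\theta\,\mathbf 1[c=f(e)].$$
Here $\mathrm{OPT}=1+(k-1)\theta\ge k\theta$ always, so it suffices to bound the expected lift.

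### 3.1 When the clusters are known

**Lemma 4** *$R\le6/U$, even if the algorithm is given $C$.*

Proof: Assume $U>2$. Put $\tau=k\theta/(1-\theta)$ and choose $\theta$ so that $1+\tau=U/2$. Since $U\le U_1=\sqrt k$, we have $\theta\le1/2$ and $\mathrm{OPT}=(1-\theta)(1+\tau)\ge U/4$.

Given $C$, other users say nothing about $e$. Let $N_c$ count her purchases in cluster $c$. If $f(e)=c$, their likelihood relative to uniform purchases is at most $(1+\tau)^{N_c}$. Under uniform purchases, $\Pr[\max_cN_c\ge\ell]\le\min\{1,k\lambda^\ell\}$. So any guess of $f(e)$ is correct with probability at most
$$\frac1k\sum_{\ell\ge1}(1+\tau)^\ell\min\{1,k\lambda^\ell\}=\sum_{\ell\ge1}(1+\tau)^\ell U_\ell^{-(\ell+1)}.$$
As $k\theta\le1+\tau$, the lift is at most $1+\sum_{\ell\ge1}2^{-(\ell+1)}=3/2$. ■

### 3.2 From the purchase graph to a tree

Label items by their clusters and users by their favorites. By the usual Poisson approximation, a labeled ball of fixed radius around a user converges in distribution to the corresponding ball in the following tree. The root user has $s$ item children, every item has $\mathrm{Poisson}(d)$ user children, and every other user has $s-1$ item children. The root label is uniform. Each child copies its parent's label with probability $\theta$, and otherwise draws a uniform label.

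Consider an item of the tree. Observe the shape of its subtree and the labels $2r$ levels below it. Let $I_r$ be the mutual information between this observation and the item's own label.

**Lemma 5** *On $\mathcal F(\theta)$, every local algorithm has $\Pi\le1+(k-1)\theta^4+o(1)$. If $I_r\to0$, the same holds for every algorithm.*

Proof: Let $w$ be the item recommended to $e$. It suffices to show
$$\Pr[C(w)=f(e)]\le1/k+(1-1/k)\theta^3+o(1).\tag{1}$$
Given the shape of the tree, an item at distance $j$ agrees with the root with probability $1/k+(1-1/k)\theta^j$. Items that $e$ has not bought have $j\ge3$. By symmetry, names of vertices tell a local algorithm nothing, and an item that it names outside its ball is a uniform such item. This proves the first claim.

For the second, condition on the whole purchase graph. The posterior weight of a labeling is proportional to the product over edges of $1-\theta+k\theta\,\mathbf 1[\text{labels agree}]$, subject to the clusters having equal size. Reveal the labels of all non-isolated vertices at distance at least $2r+1$ from $e$, including those in other components.

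With high probability each cluster contains $(1+o(1))e^{-d}n/k$ isolated items. The size constraint multiplies the weight of a labeling of the ball's interior by the number of ways to label the isolated items. This multinomial coefficient changes by a factor $1+o(1)$ when boundedly many labels change, and the size of the ball is bounded in probability. Hence, up to $o(1)$ in expected total variation, the interior labels follow the tree process conditioned on its labels at depth $2r+1$.

Fix $\varepsilon>0$. The labels at that depth carry information at most $sI_r$ about the root. By Pinsker's inequality we can fix $r$ so that the posterior of $f(e)$ is within $\varepsilon$ of uniform on average. Recommending a revealed item therefore gains at most $\varepsilon$ over $1/k$. Recommending an isolated item gains $o(1)$, since its label is nearly uniform given all non-isolated labels.

For items inside the ball, apply the same argument with a much larger radius $2r'+1$. The labels at that depth carry information at most $s(ds)^rI_{r'-r}\to0$ about all labels of the smaller ball. So, given the purchase graph, the labels of the smaller ball are on average within $\varepsilon+o(1)$ of the unconditioned tree process. This gives (1) with an error of $2\varepsilon$, and $\varepsilon$ is arbitrary. ■

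### 3.3 When does information die out?

**Lemma 6** *There is an absolute $c_0>0$ such that $I_r\to0$ in each of these cases:*

*(a) $s\le k$ and $k\theta\le c_0D/\sqrt{\log k}$;*

*(b) $s=2$ and $\alpha\theta^2\log(1+k\theta^2)\le c_0\log k$.*

Proof: For the observation $Y$ defining $I_r$, put $u(c)=k\Pr[\text{label}=c\mid Y]-1$. The law of $u=u(c)$ does not depend on $c$. We have $-1\le u<k$, $\mathbb Eu=0$, $\mathbb E|u|\le2$, and
$$I_r=\mathbb E\varphi(u),\qquad\varphi(v)=(1+v)\log(1+v)-v.$$
The subtrees of an item's children are independent given its label. Hence $I_{r+1}\le dJ$, where $J$ is the information supplied by one child.

Take $s-1$ independent copies $u_j(\cdot)$ of $u(\cdot)$. Let $W_c=\prod_j(1+\theta u_j(c))$ and $\bar W=\operatorname{avg}_cW_c$. Relative to independent observations, the child's subtree has likelihood $W_c$ if her favorite is $c$. It has likelihood $\theta W_c+(1-\theta)\bar W$ if her parent's label is $c$. Thus
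$$J=\mathbb E\Big[\bar W\operatorname{avg}_c\varphi\big(\theta(W_c-\bar W)/\bar W\big)\Big].\tag{2}$$

(b) Here $\bar W=1$ and $J=\mathbb E\varphi(\theta^2u)$. On $[-1,\infty)$ we have $\varphi(v)=\Theta(|v|\log(1+|v|))$. The ratio $\log(1+\theta^2v)/\log(1+v)$ is nondecreasing for $v>0$, because its numerator is a convex function of its denominator and both vanish at $0$. So $J\lesssim I_r\,\theta^2\log(1+k\theta^2)/\log k$, and $I_{r+1}\le I_r/2$ for small $c_0$.

(a) Write $x=k\theta$ and $\varepsilon=c_0/\sqrt{\log k}$. Letting $\ell\to\infty$ shows $D\le1/\lambda$. So $s\theta=\lambda x\le1/2$, and $\bar W\ge(1-\theta)^s\ge1/2$.

Let $\omega(v)=v^2$ for $|v|\le1$, and $\omega(v)=2|v|-1$ otherwise. This function is convex, and $\omega\lesssim\varphi\lesssim\omega\log k$ on $[-1,k]$. It satisfies $\omega(v+v')\le2\omega(v)+2\omega(v')$, and $b\,\omega(v/b)\le2\omega(v)$ for $b\ge1/2$. With Jensen's inequality for $\bar W$, these facts turn (2) into
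$$J\lesssim\log k\cdot\mathbb E\,\omega\big(\theta(W_1-1)\big).$$

Since $\omega'$ is 2-Lipschitz and bounded by 2, we have $\omega(v+v')\le\omega(v)+\omega'(v)v'+2\omega(v')$. Write $u_j=u_j(1)$ and $A_j=\prod_{i\le j}(1+\theta u_i)$. As $u_j$ has mean zero, for any constants $a,a'$,
$$\mathbb E\,\omega(aA_j-a')\le\mathbb E\,\omega(aA_{j-1}-a')+2\,\mathbb E\,\omega(a\theta u_jA_{j-1}).$$
Conditioned on $u_j$, the last term has the same form as the left side. Unrolling the recursion gives one term for each nonempty set of indices, so
$$\mathbb E\,\omega\big(\theta(W_1-1)\big)\le\sum_{\ell=1}^{s-1}(2s)^\ell\,\mathbb E\,\omega(\theta^{\ell+1}u_1\cdots u_\ell).$$

We claim that
$$\mathbb E\,\omega(\theta^{\ell+1}u_1\cdots u_\ell)\le(2/k)^\ell\,\omega(x^{\ell+1}/k)\,\mathbb E\,\omega(u).\tag{3}$$
Because $\omega(v)/v$ is nondecreasing for $v>0$,
$$\omega(\theta^{\ell+1}u_1\cdots u_\ell)\le\omega(x^{\ell+1}/k)\prod_j(|u_j|/k).$$
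For $\ell\ge2$ this gives (3), since $\mathbb E|u|\le2$ and $(\mathbb E|u|)^2\le2\omega(\mathbb E|u|)\le2\mathbb E\omega(u)$. For $\ell=1$ we argue pointwise. If $|u|\ge1$, use $|u|\le\omega(u)$. If $|u|<1$, then $\omega(\theta^2u)=\theta^4\omega(u)\le\omega(u)\,\omega(k\theta^2)/k$.

Finally, $\omega(v)\le2\min\{v,v^2\}$ for $v\ge0$, so $d\lambda^\ell\omega(x^{\ell+1}/k)\le2H_\ell(x)$. Also $H_\ell(x)\le\varepsilon^{\ell+1}$, because $x\le\varepsilon D_\ell$. Therefore
$$I_{r+1}\lesssim I_r\log k\sum_{\ell\ge1}4^\ell\varepsilon^{\ell+1}\lesssim c_0^2I_r,$$
which is a contraction for small $c_0$. ■

**The upper bounds.** If $I_r\to0$ and $k\theta\le k^{3/4}$, Lemma 5 gives $R\le2/(k\theta)$.

- For Theorem 1, take $k\theta=\min\{k^{3/4},c_0D/\sqrt{\log k}\}$ and combine with Lemma 4, recalling that $U\le\sqrt k$.
- For Theorem 2(b), apply Lemma 5 at the minimizer $\theta$ defining $\gamma_k$.
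- For Theorem 2(c), this minimizer satisfies $\theta^3\le\gamma_k$, so $k\theta\lesssim k^{3/4}$. Since $D\ge k/\sqrt{\alpha s^2}$, Lemma 6(a) applies.
- For Theorem 3(a) with $z>1$, use Lemma 6(b) with $k\theta=\min\{k^{3/4},\sqrt{c_0kz}\}$. If $z=1$, use Lemma 4 and $U\ge\sqrt{k/2}$.

## 4 Algorithms

Choosing at random among a constant number of algorithms loses a constant factor against the best of them on each instance. We may therefore treat the terms of $T$ separately, and may always include RANDOM.

### 4.1 The NEIGHBOR algorithm

We use the following version of the rule of [13].

> Let $u$ be the user's first purchase. Choose uniformly among the occurrences of $u$ in other users' records, and recommend the cyclically next item of that record. If there is no occurrence, or the user already owns that item, run RANDOM.

Let $M=\operatorname{avg}_ep(e)p(e)^{\mathsf T}$, with row sums $\mu_c$ and trace $q$. Let $h(v)=v^2+(1-v)^2/(k-1)$. This function is convex, is increasing on $[1/k,1]$, and maps $(1+(k-1)\theta)/k$ to $(1+(k-1)\theta^2)/k$. Define $\theta$ by $\mathrm{OPT}=1+(k-1)\theta$. As in [13], $\sum_cp_c^2\ge h(\max_cp_c)$, so
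$$kq\ge1+(k-1)\theta^2\ge\frac{2\,\mathrm{OPT}}{\sqrt k+1}.\tag{4}$$

Proof of Theorem 2(a): Suppose $u$ lies in cluster $c$. A given position in the record of another user $e'$ holds $u$, followed by an item of cluster $c'$, with probability $(k/n)p_c(e')p_{c'}(e')$. Given this, the expected number of other occurrences of $u$ is at most $dk\mu_c+o(1)$. By Jensen's inequality the position is chosen with probability at least $1/(1+dk\mu_c)-o(1)$. The following item is new to the user with probability $1-o(1)$. Summing over positions and users,
$$\Pi\ge k\sum_{c,c'}\frac{M_{cc'}^2}{\mu_c+1/(dk)}-o(1).$$
Apply Cauchy–Schwarz separately to the diagonal and the off-diagonal terms. With (4), this gives
$$\Pi+o(1)\ge\frac{kh(q)}{1+1/d}\ge\frac d{d+1}\big(1+(k-1)\theta^4\big).\qquad■$$

The question about local information in [13] was posed for $m\to\infty$ with $n$ fixed. In that limit one can recommend the new item most often bought with $u$, and earn $k\sum_c\max_{c'}M_{cc'}\ge kq$. Theorem 2(b) shows that for large $k$ no local rule comes close to the resulting ratio (4) when $m=O(n)$.

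### 4.2 The LIST algorithm

Here $3\le s\le k$; Section 4.3 covers $s=2$. Let $L=K\log k$ for a sufficiently large absolute constant $K$, and put
$$t=\lfloor s/3\rfloor\ge s/5,\qquad r=\min\{t,\lceil\log_2k\rceil\},\qquad\delta=\max\{1,1/(\alpha\lambda)\},\qquad\varepsilon=\sqrt{\delta L}.$$
Split each user's record into three parts of $t$ purchases, discarding any remainder.

A *rule* is a pair $(\ell,B)$. The threshold $\ell$ lies in $\{1,\dots,r\}$ or is a power of two at most $t$. The cap $B$ is a power of two in $[1,4k]$. There are at most $L^2/4$ rules. Given a rule, a partition $P$ and $t$ purchases, the *list* is the set of blocks receiving at least $\ell$ purchases. If there are more than $B$ such blocks, the list is declared empty.

For a fixed rule, let $\chi_e^P$ be the indicator of the items in the blocks listed by the first part of $e$'s record. For another partition $P'$, let $\chi_e^{P,P'}$ be obtained by averaging $\chi_e^P$ over each block of $P'$. Define the score
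$$S(P,P')=\frac k{mt}\sum_e\ \sum_{w\text{ in the second part of }e}\chi_e^{P,P'}(w).$$
Call $P'$ *consistent* if $|\sqrt{S(P,P')}-\sqrt{S(P,P)}|\le2\varepsilon$ for every $P$ and every rule. This says that no list predicts purchases noticeably differently after it is blurred by $P'$.

> **Algorithm LIST.** Choose a uniform rule, and then one of three options uniformly.
> 1. Run RANDOM.
> 2. Find $P$ maximizing $S(P,P)$. Form each user's list from $P$ and the first part of her record.
> 3. Find a consistent $P'$. Form each user's list from $P'$ and the third part of her record.
>
> In options 2 and 3, recommend a uniform item of a uniform listed block. Run RANDOM if the list is empty or no consistent partition exists.

**Theorem 7** *For $3\le s\le k$ and $\alpha\ge1$, $\ \rho(\mathrm{LIST})\gtrsim1/(L^8\max\{U,D\})$.*

Option 2 will succeed when lists built from the true clusters are valuable. Otherwise their scores are small and hence precise, and this forces a consistent partition to preserve the users' favorite clusters.

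Proof: Put $T_0=\max\{\min_{\ell\le r}U_\ell,\min_{\ell\le r}D_\ell\}$. We first check that
$$\delta\le T_0\le L\max\{U,D\}.\tag{5}$$
The left inequality holds because $U_\ell\ge1$ and $D_\ell\ge1/(\lambda\sqrt\alpha)\ge1/(\alpha\lambda)$. If $r=\lceil\log_2k\rceil$, then $U_r\le2U_\ell$ and $D_r\le2D_\ell$ for all $\ell>r$, which gives the right inequality. Otherwise $s\le L$, and $U_1\le\sqrt s\,U$. In that case the first term of $D_1$ is at most $D$, and the second is the geometric mean of the first and $U_1$. This proves (5).

Now consider one user, with clusters numbered so that $y_1$ is her largest lift. Define
$$\pi_\ell(v)=\Pr[\mathrm{Bin}(t,v/k)\ge\ell],\qquad Z_\ell=\sum_c\pi_\ell(y_c),\qquad F_\ell=\sum_cy_c\pi_\ell(y_c).$$
Thus $Z_\ell$ and $F_\ell$ are the expected size and value of her list before the cap is applied. Let $g_c$ be the probability that cluster $c$ is listed under the rule $(\ell,B)$. Her *matching cap* for $\ell$ is the least cap $B\ge2Z_\ell$. It satisfies $B\le4\max\{Z_\ell,1\}$.

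**Lemma 8** *Under every rule, $y_c\ge y_{c'}$ implies $g_c\ge g_{c'}$. With the matching cap, $\pi_\ell(y_c)/2\le g_c\le\pi_\ell(y_c)$.*

Proof: Exchanging the counts of $c$ and $c'$ preserves the size of the list. It maps each count vector that lists $c'$ but not $c$ to one, at least as likely, that lists $c$ but not $c'$. For the second claim, conditioning on $c$ reaching the threshold only lowers the chance that another cluster does. By Markov's inequality, $B$ or more others do so with conditional probability at most $Z_\ell/B\le1/2$. ■

**Lemma 9** *Suppose $V=y_1/(L^2T_0)\ge1$.*

*(a) Some rule has $y\cdot g\ge VB/8$.*

*(b) Some rule has one of the following two properties, where $B'=\max\{B,\delta\}$.*

- *Rich: $y\cdot g\ge VB'/8$.*
- *Peaked: $y_1g_1\ge\frac14L^2V\sqrt{\delta B'}$, and $g_c\le g_1/2$ whenever $y_c\le y_1/(12L)$.*

Proof: Let $\sigma\in\{1,\delta\}$. Suppose some permitted threshold satisfies
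$$F_\ell\ge V\max\{Z_\ell,\sigma\}.\tag{6}$$
With the matching cap, Lemma 8 then gives (a) if $\sigma=1$, and a rich rule if $\sigma=\delta$. So suppose (6) fails for every threshold.

We first show that $ty_1/k<L$. If not, take a power of two $\ell\in(ty_1/4k,\,ty_1/2k]$. Then $\pi_\ell(y_1)\ge1/2$, while $\pi_\ell(v)\le(4\mathrm e/50)^\ell\le1/k$ for $v\le y_1/50$. Hence
$$F_\ell\ge\max\{y_1/2,\ y_1(Z_\ell-1)/50\}\ge y_1\max\{Z_\ell,1\}/100.$$
Since $T_0\ge\sigma$, this would imply (6).

It follows that $\lambda y_1<5L$ and $\lambda V\le1$. From $\pi_{\ell+1}(v)\le\lambda v\,\pi_\ell(v)$ we get $Z_{\ell+1}\le\lambda F_\ell$. Starting from $Z_1\le k\lambda$, the failure of (6) gives inductively
$$Z_\ell\le\max\{k(\lambda V)^\ell,\sigma\}\qquad(\ell\le r).\tag{7}$$
Next put $a=y_1/(kL)<1/t$. For $\ell\le r$,
$$\pi_\ell(y_1)\ge\Pr[\mathrm{Bin}(t,a)=\ell]\ge\frac1{\mathrm e}\binom t\ell a^\ell\ge\Big(\frac{\lambda y_1}{15\ell L}\Big)^\ell\ge(\lambda T_0V)^\ell.\tag{8}$$

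Suppose $\sigma=1$. Choose $\ell\le r$ with $U_\ell\le T_0$, so that $T_0^{\ell+1}\lambda^\ell\ge\max\{k\lambda^\ell,1\}$. By (8) and (7),
$$F_\ell\ge y_1\pi_\ell(y_1)\ge V^{\ell+1}\max\{k\lambda^\ell,1\}\ge V\max\{Z_\ell,1\}.$$
This contradiction proves (a), and also (b) when $\delta=1$.

Suppose instead $\sigma=\delta=1/(\alpha\lambda)$. Choose $\ell\le r$ with $D_\ell\le T_0$. The inequality $H_\ell(T_0)\ge1$ says exactly that
$$T_0^{\ell+1}\lambda^\ell\ge\sqrt{\delta\max\{k\lambda^\ell,\delta\}}.$$
By (7), the matching cap has $B'\le4V^\ell\max\{k\lambda^\ell,\delta\}$. Lemma 8 and (8) now give
$$y_1g_1\ge\tfrac12L^2V^{\ell+1}T_0^{\ell+1}\lambda^\ell\ge\tfrac14L^2V\sqrt{\delta B'}.$$
If $y_c\le y_1/(12L)$, then $g_c\le\binom t\ell(a/12)^\ell\le\pi_\ell(y_1)/4\le g_1/2$. So the rule is peaked. ■

*Accuracy of the scores.* Condition on the first parts of all records, and let $\Phi(P,P')$ be the conditional mean of $S(P,P')$. A sum $X$ of independent $[0,1]$ variables obeys the Chernoff bound $\Pr[|\sqrt X-\sqrt{\mathbb EX}|>\sqrt x]\le2\mathrm e^{-x}$. Take $x=3n\log k$, and a union bound over rules and over at most $k^{2n}$ pairs. With high probability,
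$$|\sqrt{S(P,P')}-\sqrt{\Phi(P,P')}|\le\varepsilon\quad\text{for all }P,P'\text{ and all rules}.\tag{9}$$
Purchases are uniform within clusters, so $\Phi(P,C)=\Phi(P,P)$. By (9), $C$ is consistent.

Let $A_{bc}$ be the fraction of block $b$ of $P'$ that lies in cluster $c$. Then $A$ is doubly stochastic, $Q=A^{\mathsf T}A$ is symmetric and doubly stochastic, and a user's lifts on the blocks of $P'$ are $Ay$. Apply the law of large numbers to the $k^2$ averages $\operatorname{avg}_ey_c(e)\mathbf 1[c'\text{ is listed for }e]$. With high probability, uniformly in $P'$,
$$\Phi(C,P')=\operatorname{avg}_e\,y(e)^{\mathsf T}Q\,g(e)+o(1).\tag{10}$$
We assume (9) and (10) from now on.

*Choosing a class of users.* Let $V_e=\max_cy_c(e)/(L^2T_0)$, with average $\bar V=\mathrm{OPT}/(L^2T_0)$. If $\bar V\le L^4$, option 1 proves the theorem. Otherwise classify the users with $V_e\ge1$ by the rule and the property supplied by Lemma 9(b). There are at most $L^2/2$ classes, so some class $\mathcal K$ has
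$$v:=\frac1m\sum_{e\in\mathcal K}V_e\ge\frac{\bar V}{L^2}\ge L^2.$$
Fix its rule, and let $\Phi_0=\operatorname{avg}_ey(e)\cdot g(e)$, the average being over all users.

*Case 1: $\Phi_0\ge vB'/8$.* Then $\sqrt{\Phi_0}\ge8\varepsilon$. By (9) and (10), the maximizer $P$ in option 2 has $\Phi(P,P)\ge\Phi_0/4$. Now $\Phi(P,P)$ is the average total lift of the lists that option 2 actually uses, and each list has at most $B$ blocks. So this option and rule earn at least $v/32$, and $\Pi\gtrsim v/L^2$.

*Case 2: $\Phi_0<vB'/8$.* Then $\mathcal K$ is not rich, so it is peaked. Let $P'$ be any consistent partition. By (9), $|\sqrt{\Phi(C,C)}-\sqrt{\Phi(C,P')}|\le4\varepsilon$. Hence, by (10),
$$\operatorname{avg}_e\,y^{\mathsf T}(I-Q)g\le8\varepsilon\sqrt{\Phi_0}+o(1)\le3\sqrt{\delta LvB'}.\tag{11}$$
For each user,
$$y^{\mathsf T}(I-Q)g=\tfrac12\sum_{c,c'}Q_{cc'}(y_c-y_{c'})(g_c-g_{c'}).$$
Every term is nonnegative by Lemma 8, so no user can cancel the contribution of another.

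For $e\in\mathcal K$, again number her best cluster 1. Let $\xi_e$ be the sum of $Q_{1c}$ over the clusters with $y_c\le y_1/(12L)$. Her contribution is at least $\xi_ey_1g_1/4\ge\xi_eL^2V_e\sqrt{\delta B'}/16$. By (11),
$$\frac1m\sum_{e\in\mathcal K}\xi_eV_e\le\frac{48\sqrt{Lv}}{L^2}\le\frac v2.$$
Since $\max_b(Ay)_b\ge(Qy)_1\ge(1-\xi_e)y_1/(12L)$, we obtain
$$\operatorname{avg}_e\max_b(Ay(e))_b\ge vLT_0/24.$$

The third parts of the records are independent of $P'$. So Lemma 9(a) applies to the lift vector $Ay(e)$ whenever its maximum is at least $L^2T_0$. For other users, option 1 earns lift 1. In both situations LIST earns $\Omega(\max_b(Ay(e))_b/(L^4T_0))$ on user $e$. Thus $\Pi\gtrsim v/L^3$.

In either case $\Pi\gtrsim\mathrm{OPT}/(L^7T_0)$, and (5) finishes the proof. ■

Theorems 7 and 2(a) give the lower bound of Theorem 1 for $s\ge3$.

### 4.3 The case $s=2$: how many users do we need?

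Write $(u_e,v_e)$ for the purchases of user $e$.

Proof of the lower bound in Theorem 3(a): Choose a partition $P$ maximizing the number of users whose two purchases share a block. Recommend a uniform item from the block of $u_e$.

Let $V=\mathrm{OPT}/(4\sqrt{kz})$. If $V\le1$, RANDOM earns at least $V$. Otherwise $q\ge(\mathrm{OPT}/k)^2\ge16Vz/k$, so with high probability the count for $C$ is at least $b=8Vzm/k$.

Condition on the first purchases, and let $\mu(P)$ be the expected count for $P$. Using $P$ earns average lift $k\mu(P)/m$. A fixed $P$ with $\mu(P)\le Vm/k$ reaches count $b$ with probability at most
$$(\mathrm e\,\mu(P)/b)^b\le(1+z)^{-b}\le k^{-8n}.$$
There are at most $k^n$ partitions, so with high probability the maximizer earns at least $V$. Combining with NEIGHBOR proves the claim. ■

For $s=2$ we have $\max\{U,D\}\gtrsim\max\{\sqrt k,k/\sqrt\alpha\}\gtrsim\sqrt{kz/\log k}$. This completes the proof of Theorem 1.

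### 4.4 The case $s=2$: polynomial time

Let $\mathcal X$ be the set of positive semidefinite $n\times n$ matrices with nonnegative entries, unit diagonal and row sums $n/k$. It contains $X^C$. Linear functions can be maximized over it in polynomial time, up to an error that we may neglect. Grothendieck's inequality states that for every matrix $E$,
$$\max_{X\in\mathcal X}|\langle E,X\rangle|\le2\max_{a,b\in\{\pm1\}^n}a^{\mathsf T}Eb.\tag{12}$$

Proof of Theorem 3(b): Choose $X\in\mathcal X$ maximizing $\operatorname{avg}_eX_{u_ev_e}$. Recommend $w$ to $e$ with probability $(k/n)X_{u_ew}$.

Condition on the first purchases. The average lift earned by any fixed $X$ is $k$ times the conditional mean of its objective value. Hoeffding's inequality, a union bound over $4^n$ pairs of sign vectors, and (12) show that with high probability all objective values are within $O(1/\sqrt\alpha)$ of these means. The value of $X^C$ is $q-o(1)$. Hence $\Pi\ge kq-O(k/\sqrt\alpha)-o(1)$. Since $kq\ge1$, the claim follows from (4). ■

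The converse needs more care. A recommender supplies only one item per user and never names a cluster. We turn several independent runs into a new graph with a much stronger bias.

Proof of Theorem 3(c): Assume $c\le1$. Since $\alpha\ge1$, by shrinking $c'$ we may assume that $k$ is large in terms of $c$. Suppose a polynomial-time algorithm has ratio at least $c/\sqrt k$. Put $b=3/c$ and $\theta=b/\sqrt k$. The pairs $(u_e,v_e)$ in $\mathcal F(\theta)$ are exactly the edges of a block model with bias $\theta^2$. On this instance $\mathrm{OPT}\ge b\sqrt k$, so $\Pi\ge3-o(1)$.

*Recommendations often share a cluster with a purchase.* Let $w_e$ be the item recommended to $e$. Given $C$ and all purchases, the posterior of $f(e)$ is proportional to $(1+\tau)^{N_c}$, with $\tau$ and $N_c$ as in Lemma 4. There are three possibilities.

- $C(u_e)=C(v_e)$. This has probability at most $(1+b^2)/k$, and contributes $O(b^3/\sqrt k)\le1/2$ to $\Pi$.
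- $C(u_e)\ne C(v_e)$, and $C(w_e)$ differs from both. The conditional lift is at most $1$.
- $C(u_e)\ne C(v_e)$, and $C(w_e)$ equals one of them. The conditional lift is at most $1+\theta(1+\tau)=O(b^2)$.

So the third possibility has probability $\Omega(c^2)$. Let $a_e$ be a uniform one of $u_e,v_e$, and call $e$ *good* if $C(a_e)=C(w_e)$. A random user is good with probability at least some $\beta>0$ depending only on $c$.

*One run gives a graph of bounded degree.* Choose $\lfloor\beta n/2\rfloor$ users at random, and discard those whose $a_e$ is shared with another chosen user. The $a_e$ are independent and uniform, so at least $\beta^2n/5$ good users remain in expectation.

For each item $w$, list the remaining $a_e$ with $w_e=w$ in random order, and join them by a path that starts at $w$. The union of these paths is a loopless multigraph of maximum degree at most $3$. A path built from $j$ users, of whom $g$ are good, has in expectation at least $g/j+g(g-1)/j=g^2/j$ edges inside clusters. By Cauchy–Schwarz and Jensen's inequality, the multigraph has at least $\eta n$ such edges in expectation, where $\eta=\beta^4/25$.

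*Several runs reveal the clusters.* Let $N$ be a large constant depending only on $\eta$. Take a block model with degree $3\alpha N$ and bias $\theta^2$. Perform the construction on $N$ disjoint sets of $m$ edges, renaming the items by a fresh uniform permutation for each run. Output $X\in\mathcal X$ maximizing the sum of $X_{uv}$ over the edges of the $N$ resulting multigraphs.

Given $C$, these multigraphs are independent. The law of each is invariant under the permutations that map every cluster to itself. Condition on their orbits under this group, which fixes the total number $h_{ij}$ of edges joining clusters $i\le j$. Each multigraph is then the image of a fixed one under a uniform element of the group.

A transposition changes an edge sum $\sum a_ub_v$, for sign vectors $a$ and $b$, by $O(1)$. The bounded differences inequality for permutations [14] therefore bounds the probability of a deviation $x$ by $2\exp(-\Omega(x^2/(Nn)))$. By a union bound and (12), with high probability the objective value of every $X\in\mathcal X$ is
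$$\sum_{i\le j}h_{ij}\bar X_{ij}\pm O(\sqrt N)\,n.$$
Here $\bar X_{ij}$ is the average of $X$ between clusters $i$ and $j$, and the implied constant is absolute.

The matrix $\bar X$ is positive semidefinite, so $\bar X_{ij}\le(\bar X_{ii}+\bar X_{jj})/2$. Each cluster contains at most $3Nn/k$ endpoints of edges. Hence $\sum_{i\le j}h_{ij}\bar X_{ij}\le(3Nn/2k)\operatorname{tr}\bar X$.

The objective value of $X^C$ is $\sum_ih_{ii}$, whose mean is at least $\eta Nn$. For $N$ large, the maximizer therefore has $\mathbb E\operatorname{tr}\bar X\ge\eta k/2$. Consequently
$$\mathbb E\sum_{u,v}X_{uv}(X^C_{uv}-1/k)=\frac{n^2}{k^2}\big(\mathbb E\operatorname{tr}\bar X-1\big)=\Omega(n^2)$$
once $k>2/\eta$. But the input has $\Delta\vartheta^2=3\alpha Nb^4/k^2$, which is less than $1$ when $\alpha\le c'k^2$ and $c'$ is small. This contradicts the conjecture. ■

## 5 Conclusions

For equal clusters and at least as many users as items, the worst-case value of purchase data is now determined up to polylogarithmic factors in $k$. On very sparse data, copying a neighbor is optimal up to a constant. The larger ratios available with more data are out of reach of every local algorithm. With two purchases per user, any efficient algorithm that comes within a constant factor of the known-cluster ratio can be used to find communities.

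Several questions remain: the case $m<n$, the removal of the logarithms from Theorem 1, and the optimal ratio of polynomial-time algorithms for all $s$ and $\alpha$.
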